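# Stretched-exponential query complexity of estimating the optimal average gate fidelity from a dilation unitary and its inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queries to a Stinespring dilation unitary and its inverse allow the optimal average gate fidelity (OAGF) of a channel to be estimated at a cost independent of the system dimension. We show that this cost is stretched exponential in the inverse of the additive error $\epsilon$. We give an algorithm with $\exp(\tilde O(\epsilon^{-2/3}))$ queries, improving on $\exp(\tilde O(\epsilon^{-1}))$, and prove that $\exp(\tilde\Omega(\epsilon^{-1/2}))$ queries are necessary. For Kraus rank $r\le\epsilon^{-1/2}/\log(1/\epsilon)$ the lower bound is $2^{\Omega(r)}$, which matches the known search algorithm up to a logarithmic factor in the exponent. At error $1/n$ on $n$ qubits, $2^{\Omega(\sqrt n/\log n)}$ queries are required even with the inverse.

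*Introduction.*—The cost of learning a property of a quantum channel depends on the access model. One of the strongest models lets the learner run the joint evolution of system and environment in both directions.

**Definition 1** (Dilation access). A *Stinespring dilation unitary* of a channel $\mathcal E$ on $\mathbb C^d$, $d=2^n$, is a unitary $U$ with $\mathcal E(\rho)=\operatorname{Tr}_E[U(\rho\otimes|0\rangle\langle0|_E)U^\dagger]$. An algorithm with *dilation access* may query $U$ and $U^\dagger$ and must succeed for every dilation. Only queries are counted.

Arihara, Yoshida, Isogai, Taranto, and Murao [1] showed that this model gives an exponential advantage for estimating the OAGF. At constant error, $O(1)$ queries suffice, against $\Omega(\sqrt d)$ without the inverse. Their algorithm searches a net of environment states and makes $(1/\epsilon)^{O(\min\{r,1/\epsilon\})}$ queries, where $r$ is the Kraus rank.

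One might expect this search to be avoidable. Each candidate can be evaluated with $\mathrm{poly}(1/\epsilon)$ queries, and for states, shadow tomography evaluates exponentially many observables from polynomially many copies [2]. The underlying optimization is of noncommutative Grothendieck type [3] and related problems are NP-hard [4], but such results bound running time and not queries. To our knowledge, no query lower bound superpolynomial in $1/\epsilon$ was known. This raises a question:

> *Can dilation access estimate the OAGF with a number of queries polynomial in $1/\epsilon$, or is a search through the environment unavoidable?*

*Main Results.*—We show that a search is unavoidable, although at large rank it need not be exhaustive.

**Task 1** (OAGF estimation [1]). Output, with probability at least $2/3$, a number within $\epsilon$ of
$$F_{\rm OAGF}(\mathcal E)=\max_{W\in\mathbb U(d)}\int d\psi\,\langle\psi|W^\dagger\mathcal E(|\psi\rangle\langle\psi|)W|\psi\rangle .$$

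**Theorem 1** (Upper bound). Task 1 can be solved with $\exp(O(\epsilon^{-2/3}\log(1/\epsilon)))$ queries to $U$ and $U^\dagger$, for all system and environment dimensions.

**Theorem 2** (Lower bound). Suppose that
$$\kappa:=\min\left\{r,\ \frac{\epsilon^{-1/2}}{\log(1/\epsilon)},\ \sqrt{\frac n{\log n}}\right\}$$
exceeds an absolute constant. Solving Task 1 for all $n$-qubit channels of Kraus rank at most $r$ requires $2^{\Omega(\kappa)}$ queries to $U$ and $U^\dagger$, even if controlled queries are allowed.

Together with the algorithm of Ref. [1], Theorem 2 gives the following.

**Corollary 3.** For sufficiently large $r\le\epsilon^{-1/2}/\log(1/\epsilon)$, the optimal dimension-independent query count lies between $2^{\Omega(r)}$ and $2^{O(r\log(1/\epsilon))}$. At $\epsilon=1/n$, any rank bound $r=\omega(\log n)$ requires superpolynomially many queries, and unrestricted rank requires $2^{\Omega(\sqrt n/\log n)}$.

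*Sketch of the algorithm for Theorem 1.* The OAGF is determined by the largest trace norm of a unit linear combination of Kraus operators. Outside the $\epsilon^{-2/3}$ heaviest Kraus directions, the optimal coefficients have norm $O(\epsilon^{1/3})$. The objective is therefore close to a polynomial of degree $O(\epsilon^{-2/3})$ in those coefficients. We learn this polynomial by interpolation and maximize it classically.

*Proof sketch of Theorem 2.* The Kraus operators contain $D$ mutually commuting families of unknown reflections and one further unitary $v$. Known blocks force an optimal environment state to select one reflection from each family. If $v$ commutes with the product of one hidden selection, the OAGF rises by $\Omega((D\log D)^{-2})$.

We conjugate the instance by a Haar-random unitary and show, using path recording [5], that the algorithm can then only explore the representation outward from one vector. A hybrid argument [6] shows that such exploration needs $2^{\Omega(D)}$ queries to find the selection. The polynomial method of Ref. [7] transfers the bound from infinite groups to $O(D^2\log D)$ qubits. Full proofs are in the Supplemental Material.

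*Discussion.*—The inverse removes the dependence of OAGF estimation on dimension, but it leaves an exponential cost in the number of relevant Kraus directions. The hard instances resemble the hidden-direction distributions used against statistical-query algorithms [8]. Here noncommutativity hides the direction from every quantum algorithm.

Exact recording oracles exist for all compact groups [9,10], and approximate isometries between recording databases were used in Ref. [11]. The additional feature of our simulation is that it depends on a representation only through the matrix elements of one vector, in a way independent of the dimension.

We do not determine the exact exponent of $1/\epsilon$, which lies between $1/2$ and $2/3$. The factor $\log(1/\epsilon)$ in Corollary 3 also remains open. Both theorems concern queries, and we do not claim that the hard dilations have small circuits.

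# Supplemental Material

## SI. Notation and definitions

We write $\operatorname{tr}$ for the normalized trace and $|X|=(X^\dagger X)^{1/2}$. For a tracial state $\tau$, set $\|X\|_p=\tau(|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants.

Let $K_i$ be the Kraus operators induced by $U$, and put $A_x=\sum_ix_iK_i$ and $F(x)=\operatorname{tr}|A_x|$. Then $F$ is a seminorm and $\|A_x\|_\infty\le\|x\|$. By Ref. [1, Lemma S2], $F_{\rm OAGF}=(dF_{\rm OEF}+1)/(d+1)$, where the optimal entanglement fidelity is
$$F_{\rm OEF}=\max_{\|x\|=1}F(x)^2=\max_x\big(2F(x)-\|x\|^2\big).\tag{S1}$$
The second form follows by optimizing the length of $x$.

## SII. Query upper bound

*Proof of Theorem 1.* It suffices to estimate $F_{\rm OEF}$ to error $O(\epsilon)$ for small $\epsilon$.

*Step 1. Coordinates on the environment.*—Lemmas S3–S6 of Ref. [1] give the following, with failure probability $0.01$. With $\mathrm{poly}(1/\epsilon)$ queries we either certify $F_{\rm OEF}\le\epsilon$ and stop, or fix an environment subspace of dimension $\ell=O(1/\epsilon)$ on which the maximum (S1) is attained up to $\epsilon$. Moreover, $L$ copies of the maximally mixed state on this subspace can be prepared to joint error $0.01$ with $\mathrm{poly}(L,1/\epsilon)$ queries. SWAP tests determine $\ell$.

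By Ref. [12, Theorem 1.5], $O(T^2)$ copies simulate, to error $0.01$, $T$ forward and inverse queries to a random unitary preparing a purification with reference dimension $R=2\ell$. At polynomial overhead we may thus assume access to such a unitary. What follows works for every choice of it.

The purification is $\ell^{-1/2}\sum_{i\le R}V|i\rangle\otimes|i\rangle$, where $V$ is a partial isometry onto the subspace. Redefine $K_i=(I\otimes\langle i|V^\dagger)U(I\otimes|0\rangle)$. Then $\sum_iK_i^\dagger K_i\le I$, and Eq. (S1) gives the restricted optimum. Applying $U$, preparing $x/\|x\|$ in the reference register and undoing the purification block-encodes $A_x/(\sqrt\ell\|x\|)$.

*Step 2. Heavy and light directions.*—Let $k=\lceil\epsilon^{-2/3}\rceil$. The quadratic form $\operatorname{tr}A_x^\dagger A_x$ has trace at most $1$. Estimate its matrix to operator-norm error $1/(2k)$ with $\mathrm{poly}(1/\epsilon)$ queries. Write $x=x'+y$, where $x'$ lies in the span of the top $\min\{k,R\}$ estimated eigenvectors and $y$ is orthogonal to it. Then $F(y)\le\|A_y\|_2\le\sqrt{2/k}\,\|y\|$.

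A maximizer of the last form in Eq. (S1) has $\|x\|\le1$. Comparing it with $x'$ gives $\|y\|^2\le2F(x)-2F(x')\le2F(y)$. It therefore lies in
$$\mathcal D=\{x'+y:\ \|x'\|\le1,\ \|y\|\le\rho\},\qquad\rho=3/\sqrt k .$$

*Step 3. A truncated polynomial.*—Jackson's theorem gives an even real polynomial $p$ of degree $N=O(1/\epsilon)$ within $\epsilon$ of the absolute value on $[-4,4]$. The function $f(x)=\operatorname{tr}p(|A_x|)$ is a polynomial of degree at most $N$ in the real coordinates of $x$. For $\|x\|\le2$ it is within $\epsilon$ of $F(x)$.

For such $x$, we can estimate $f(x)$ to error $\delta$ with $\mathrm{poly}(1/\epsilon,1/\delta)$ queries. Compose $p$ with the amplification polynomial of Ref. [13, Theorem 30] to remove the subnormalization, apply singular value transformation, and run a Hadamard test on the maximally mixed state. The polynomial is even, so only known phase gates need to be controlled [13, Lemma 19].

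For $x'+y\in\mathcal D$, the polynomial $f(x'+\zeta y/\rho)=\sum_ic_i\zeta^i$ is bounded by $3$ on $[-1,1]$. V. Markov's coefficient inequality gives
$$|c_i|\le3N^i/i!\,.\tag{S2}$$
The term $c_i\rho^i$ is the part of $f$ of degree $i$ in $y$. Let $j=\lceil6N\rho+\log_2(3/\epsilon)\rceil=O(\epsilon^{-2/3})$ and $g=\sum_{i\le j}c_i\rho^i$. Equation (S2) gives $|g-f|\le3\cdot2^{-j}\le\epsilon$ on $\mathcal D$. Also, $g$ belongs to a known space of polynomials of dimension
$$J\le(N+1)^{2k}(2R+1)^j=\exp\!\big(O(\epsilon^{-2/3}\log(1/\epsilon))\big).$$

*Step 4. Interpolation.*—To evaluate $g$ at a point, estimate $f$ to error $\delta$ at the $N+1$ Chebyshev nodes in $\zeta$, interpolate, and truncate. The interpolant has uniform error $O(\delta\log N)$. Markov's inequality applied to this error shows that $g$ is obtained to within $O(\delta e^{N\rho}\log N)$.

Choose $J$ points of $\mathcal D$ maximizing the absolute interpolation determinant of the polynomial space. By Cramer's rule, their Lagrange functions are bounded by $1$ on $\mathcal D$. Values of $g$ at these points with error $\epsilon/J$ thus determine $g$ uniformly to within $\epsilon$. Maximizing $2g-\|x\|^2$ over $\mathcal D$ gives $F_{\rm OEF}$ up to $O(\epsilon)$. With median amplification, the total query count is $\mathrm{poly}(J,e^{N\rho},1/\epsilon)$. ∎

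## SIII. Query lower bound

### A. Hard instance

Let $D$ be a large power of two. For $a\in[D]$, let $\Gamma_a$ be the free product of sixteen copies of $\mathbb Z_2$, with generators $g_{ab}$, $b\in[16]$. Put $\Gamma=\Gamma_1\times\dots\times\Gamma_D$. For a *key* $s\in[16]^D$, define
$$z_s=\prod_ag_{a,s_a},\qquad\mathsf G_0=\Gamma*\langle v\rangle,\qquad\mathsf G_s=\langle\,\mathsf G_0\mid vz_s=z_sv\,\rangle,$$
where $v$ has infinite order. Let $\tau_0$ and $\tau_s$ be the canonical traces of these groups, equal to $1$ on the identity and $0$ on other elements.

Each element of $\mathsf G_0$ has a unique normal form
$$\gamma_kv^{e_k}\cdots\gamma_1v^{e_1}\gamma_0,\qquad\gamma_i\in\Gamma,\quad e_i=\pm1,\tag{S3}$$
with no subword $v^e\,1\,v^{-e}$. The same holds in the HNN extension $\mathsf G_s$ if $\gamma_0,\dots,\gamma_{k-1}$ are restricted to a fixed set of representatives, containing $1$, of the cosets $\{\gamma,z_s\gamma\}$ [14].

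**Lemma S1** (Effect of the hidden relation). Let $B=\sum_ag_{a,s_a}$, $\beta=D^{1/4}$ and $A=B+\beta v$. Then:

(i) $\tau_0\big(\eta(A^\dagger A+\eta^2)^{-1}\big)=O(D^{-1/2})$, uniformly in $\eta>0$.

(ii) $\tau_s|A|-\tau_0|A|=\Omega(D^{-1/2})$.

*Proof.* Under $\tau_0$, the element $v$ is a Haar unitary free from $B$. Fix $\eta>0$ and define, for $\xi>-\eta$,
$$\varphi(\xi)=\tau_0\log\big(B^2+(\eta+\xi)^2\big)-\log(1+\xi^2/\beta^2).$$
Then $\varphi'(\xi)/2=\chi(\eta+\xi)-\xi/(\xi^2+\beta^2)$, where $\chi(\omega)=\tau_0\big(\omega(B^2+\omega^2)^{-1}\big)$.

We apply Ref. [15, Definition 4.9 and Lemma 4.14] to the $R$-diagonal element $v^{-1}B$. It states that $\varphi'$ has a unique positive zero $\xi_*$ and that
$$L_0(\eta):=\tau_0\log(A^\dagger A+\eta^2)=\varphi(\xi_*).$$
Since $\varphi'>0$ for $\xi\le0$ and $\varphi'<0$ for $\xi>\beta^2/\eta$, we have $L_0(\eta)=\max\varphi$. As $B$ is a sum of independent signs,
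$$\chi(\omega)=\int_0^\infty e^{-\omega u}\cos^Du\,du\le C(1+1/\omega)D^{-1/2}.\tag{S4}$$

(i) The quantity in question is $L_0'(\eta)/2=\chi(\eta+\xi_*)=\xi_*/(\xi_*^2+\beta^2)$. Use the last expression if $\xi_*\le1$, and Eq. (S4) otherwise.

(ii) By the normal form, $v$ and the $g_{a,s_a}$ generate $\langle z_s\rangle\times(\mathbb Z_2^{D-1}*\mathbb Z)$ in $\mathsf G_s$. On each eigenspace $z_s=\pm1$, the element $v$ is therefore Haar and free from $B$. The same formula applies there, with $\varphi$ replaced by $\varphi_\pm(\xi)=\varphi(\xi)\pm\psi(\eta+\xi)$, where $\psi(\omega)=\tau_0(z_s\log(B^2+\omega^2))$. Hence
$$L_s(\eta):=\tau_s\log(A^\dagger A+\eta^2)=\tfrac12(\max\varphi_++\max\varphi_-)\ge L_0(\eta).$$

Let $\eta\in[1,2]$. Equation (S4) makes $\varphi'$ negative at a sufficiently large constant, so $\xi_*=O(1)$. For $|\xi-\xi_*|\le1/2$, the bound $|\chi'(\omega)|\le\chi(\omega)/\omega$ gives $|\varphi''|=O(D^{-1/2})$. In the same range, since $4$ divides $D$,
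$$\psi'(\omega)=2\int_0^\infty e^{-\omega u}\sin^Du\,du=\Omega(D^{-1/2}).$$
Evaluating $\varphi_\pm$ at $\xi_*\pm\zeta$ gives $L_s-L_0\ge(c\zeta-C\zeta^2)D^{-1/2}$, which is $\Omega(D^{-1/2})$ for a small constant $\zeta$. Finally, $\int_0^\infty\log(1+a^2/\eta^2)\,d\eta=\pi a$ for $a\ge0$, so $\tau_s|A|-\tau_0|A|=\pi^{-1}\int_0^\infty(L_s-L_0)\,d\eta$. ∎

We now define a channel from a finite-dimensional unitary representation $\pi$ of $\mathsf G_0$. It has $16D+1$ Kraus operators $K_0,K_{ab}$, each a direct sum of four blocks. Operators not listed in a block vanish there.

- **Block 0:** $K_0=I$.
- **Block 1:** the basis is labeled by $(a',\omega)\in[D]\times\{\pm1,\pm i\}^{16}$, and $K_{ab}$ is diagonal with entries $\delta_{aa'}\omega_b/4$.
- **Block 2:** $K_{ab}=S_{ab}/(4\sqrt D)$, for fixed anticommuting Hermitian unitaries $S_{ab}$.
- **Block 3:** $K_0=\pi(v)/\sqrt{16D+1}$ and $K_{ab}=\pi(g_{ab})/\sqrt{16D+1}$.

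Each block is trace preserving. Blocks 1 and 2 are based on the dictatorship tests of Ref. [4].

Give the blocks relative dimensions proportional to $\mu$, $4\sqrt D$, $4\sqrt D$ and $\lambda\sqrt{16D+1}$, whose sum we call $Z$. The parameters $\mu,\lambda$ are chosen below. For $x=(x_0,y)$ we then have $F(x)=\Phi(x)/Z$, where
$$\Phi(x)=\mu|x_0|+f_1(y)+f_2(y)+\lambda f_3(x),$$
$$f_1=D^{-1/2}\sum_a\mathbb E_\omega\Big|\sum_b\omega_by_{ab}\Big|,\qquad f_2=\operatorname{tr}\Big|\sum_{a,b}y_{ab}S_{ab}\Big|,\qquad f_3=\operatorname{tr}|\pi(X_x)|,$$
and $X_x=x_0v+\sum_{a,b}y_{ab}g_{ab}$. Let $\Phi_0$ and $\Phi_s$ be the functions obtained by taking $f_3=\tau_0|X_x|$ and $f_3=\tau_s|X_x|$, respectively.

Let $u_s$ be the unit vector with entries $D^{-1/2}\delta_{b,s_a}$. Let $\mathcal T$ consist of the vectors obtained from the $u_s$ by sign changes of entries and a global phase. Note that $f_1(u_s)=f_2(u_s)=1$.

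**Lemma S2** (Selection of a key). Put $c_0=1/900$. For every $y$ there is $u\in\mathcal T$ with
$$f_1(y)+f_2(y)\le(2-c_0)\|y\|+c_0\operatorname{Re}\langle u,y\rangle .$$

*Proof.* Assume $\|y\|=1$. For a nonzero $y_a\in\mathbb C^{16}$, let $Y=|\sum_b\omega_by_{ab}|$. Then $\mathbb EY^2=\|y_a\|^2$, $Y\le4\|y_a\|$, and $\operatorname{Var}(Y^2)=\|y_a\|^4-\sum_b|y_{ab}|^4$. Consequently,
$$\|y_a\|-\mathbb EY=\frac{\mathbb E(Y-\|y_a\|)^2}{2\|y_a\|}\ge\frac{\operatorname{Var}(Y^2)}{50\|y_a\|^3}\ge\frac{\|y_a\|-\|y_a\|_\infty}{50}.$$
Summing over $a$ gives $f_1\le1-d_1^2/100$. Here $d_1$ is the distance from $y$ to the vectors that have, for each $a$, a single nonzero entry, of modulus $D^{-1/2}$.

Choose the global phase so that $\operatorname{Re}y\perp\operatorname{Im}y$ and $\|\operatorname{Im}y\|\le\|\operatorname{Re}y\|$. The singular values defining $f_2$ are then $\|\operatorname{Re}y\|\pm\|\operatorname{Im}y\|$, with equal multiplicities. Thus $f_2=1-d_2^2/2$, where $d_2$ is the distance from $y$ to the real unit vectors.

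The vector attaining $d_1$ has imaginary part of norm at most $d_1+d_2$. Rounding its phases to $\pm1$ moves it by at most $\sqrt2(d_1+d_2)$. This gives $u\in\mathcal T$ with $\|y-u\|\le3(d_1+d_2)$, and so $f_1+f_2\le2-\|y-u\|^2/1800$. ∎

**Proposition S3** (Gap between the optima). Let $\alpha=D^{-1/4}$ and $\hat x_s=(\alpha,u_s)$. There are $\lambda=\Theta(1/\log^2D)$ and $\mu\in(0,3)$ such that, for every key $s$,
$$\max_{\|x\|=\|\hat x_s\|}\Phi_0(x)\le\Phi_0(\hat x_s)+D^{-4},\qquad\Phi_s(\hat x_s)\ge\Phi_0(\hat x_s)+\Omega(\lambda/D).$$
The value $\Phi_0(\hat x_s)$ does not depend on $s$.

*Proof.* Permuting the generators of each $\Gamma_a$ gives the last claim. Write $\hat x=\hat x_s$ and $X=X_{\hat x}=A/\sqrt D$. The second inequality is Lemma S1(ii). For the first, we work with $\tau=\tau_0$.

Put $\eta=D^{-4}$, $M=(X^\dagger X+\eta^2)^{1/2}$ and $E=X_{x-\hat x}$. Positivity of $\tau\big((|X_x|-M)M^{-1}(|X_x|-M)\big)$ gives
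$$\tau|X_x|\le\tau|X|+\eta+\operatorname{Re}\tau(M^{-1}X^\dagger E)+\tfrac12\tau(M^{-1}E^\dagger E).$$

Lemma S1(i), rescaled to $X$, shows that
$$\tau(M^{-1})=\frac2\pi\int_0^\infty\tau\big((M^2+u^2)^{-1}\big)du\le\frac2\pi\int_0^\infty\min\Big\{\frac C{\sqrt{\eta^2+u^2}},\frac1{u^2}\Big\}du=O(\log D).$$
Let $k=\lceil\log D\rceil$. Since $\|M^{-1}\|_\infty\le D^4$, also $\|M^{-1}\|_{k/(k-1)}=O(\log D)$. For each fixed $b$, the $g_{ab}$ are independent signs, so Khintchine's inequality gives $\|E\|_{2k}=O(\sqrt k)\|x-\hat x\|$. By Hölder's inequality, the quadratic term is at most $\Lambda\|x-\hat x\|^2$ with $\Lambda=C\log^2D\ge1$.

The contraction $M^{-1}X^\dagger$ is a limit of real combinations of words in $v$ and the $g_{a,s_a}$. Hence $\tau(M^{-1}X^\dagger g_{ab})$ vanishes for $b\ne s_a$. For $b=s_a$ it is real and, by symmetry, independent of $a$. We obtain
$$f_3(x)\le f_3(\hat x)+\eta+\theta(\operatorname{Re}\langle u_s,y\rangle-1)+\theta_0(\operatorname{Re}x_0-\alpha)+\Lambda\|x-\hat x\|^2,\tag{S5}$$
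where $\theta=\tau(M^{-1}X^\dagger B)/\sqrt D$ and $\theta_0=\tau(M^{-1}X^\dagger v)$. Both lie in $[-1,1]$ and are independent of $s$.

Twisting by characters of $\mathsf G_0$ shows that $f_3$ is unchanged by the phase of $x_0$ and the signs of the $y_{ab}$. In particular, Eq. (S5) at $x=(-\alpha,u_s)$ gives $\theta_0\le3\Lambda\alpha$. Choose
$$\lambda=\frac{c_0}{4\Lambda},\qquad\mu=\alpha(2+\lambda\theta)-\lambda\theta_0\in(0,3).$$

Now let $\|x\|=\|\hat x\|$. By the symmetries just noted and a global phase, we may assume that $x_0\ge0$ and that the vector in Lemma S2 is $u_s$ for some key $s$. Combining that lemma with Eq. (S5) gives
$$\Phi_0(x)-\Phi_0(\hat x)\le(2-c_0)\big(\alpha x_0+\|y\|-\|\hat x\|^2\big)-\Big(\frac{c_0+\lambda\theta}2-\lambda\Lambda\Big)\|x-\hat x\|^2+\lambda\eta .$$
The first term is nonpositive by the Cauchy–Schwarz inequality, and the second by the choice of $\lambda$. ∎

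### B. Review of the path-recording oracle

Let $l^\dagger_{uy}$ and $r^\dagger_{ux}$, with $u,x,y\in[h]$, be bosonic creation operators. Define
$$E_L=h^{-1/2}\sum_{u,y}|y\rangle\langle u|\otimes l^\dagger_{uy},\qquad E_R=h^{-1/2}\sum_{u,x}|u\rangle\langle x|\otimes r^\dagger_{ux},$$
$$\hat W=E_L(1-E_RE_R^\dagger)+(1-E_LE_L^\dagger)E_R^\dagger .$$

**Lemma S4** (Ma and Huang [5]). Consider a circuit making $t\le ch^{1/16}$ queries to a Haar-random $W\in\mathbb U(h)$ and its inverse, with $h$ a power of two. Replacing them by $\hat W$ and $\hat W^\dagger$, with the bosons initially in the vacuum, changes the acceptance probability by $O(t^2h^{-1/8})$. On $O(t)$ particles, $\hat W$ and $\hat W^\dagger$ have norm $1+O(t/\sqrt h)$.

Theorem 8 of Ref. [5] proves this for a partial isometry defined by the same formula from operators $V^L,V^R$. Section 10 there shows that these are within $O(t/\sqrt h)$ of $E_L,E_R$ on $O(t)$ particles.

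We also need one direct computation. Normal ordering writes $E_R^\dagger XE_R-\operatorname{tr}X$ as $h^{-1}$ times a sum of one term per particle, each of norm $\|X\|_\infty$. Thus, on $O(t)$ particles and for any operator $X$ on $\mathbb C^h$,
$$E_R^\dagger XE_R=\operatorname{tr}X+O(t\|X\|_\infty/h),\qquad E_L^\dagger E_L=1+O(t/h).\tag{S6}$$

### C. Simulation from a single vector

A *query to a representation* $\pi$ is the unitary $M_\pi=\sum_\gamma\pi(\gamma)\otimes P_\gamma$. Here $\gamma$ ranges over the identity, the generators and their inverses, and the $P_\gamma$ form a projective measurement on the workspace. Fix an algorithm that makes $t$ such queries on $\mathbb C^h$, with $h\ge(Ct)^{16}$ a power of two. We define a way to run it with a representation on an arbitrary Hilbert space $H=\mathbb C\Omega\oplus K$, where $\Omega$ is a distinguished unit vector.

Consider bosons with one-particle space $\mathbb C^h\otimes\mathbb C^h\otimes K$. We call the three factors the $x$-slot, the $y$-slot and the label. Define
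$$\mathsf C(\xi)=h^{-1/2}\sum_{x,y}|y\rangle\langle x|\otimes a^\dagger_{xy}(\xi),\qquad\mathsf C(\xi\otimes\phi)=\mathsf C(\xi)\phi\qquad(\xi\in K).$$

A *contraction* applies $\sum_u\langle u|\langle u|$ to one $x$-slot and one $y$-slot. Let $\mathcal N_j$ be the $j$-particle states killed by all contractions, and let $\Pi$ project onto $\bigoplus_j\mathcal N_j$. Let $\mathcal Z_j$ be the kernel of $\mathsf C^\dagger$ in $\mathbb C^h\otimes\mathcal N_j$.

The map $\mathsf C^\dagger$ contracts the query register with the $y$-slot of a particle and moves that particle's $x$-slot into the query register. It therefore maps $\mathbb C^h\otimes\mathcal N_{j+1}$ into $K\otimes\mathcal Z_j$. We claim that on $K\otimes\mathcal Z_j$, for $j\le t$,
$$\|\mathsf C^\dagger\mathsf C-1\|\le t/h,\qquad\|(1-\Pi)\mathsf C\|=O(t/h).\tag{S7}$$

The first bound follows because $\mathsf C^\dagger\mathsf C-1$ is $h^{-1}$ times a sum of $j$ swap operators.

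For the second, let $\mathbb U(h)$ act on $k$ $x$-slots by its defining representation and on $k$ $y$-slots by the conjugate one. The quadratic Casimir operator is
$$2kh+2\sum\mathrm{SWAP}-2\sum\mathsf c^\dagger\mathsf c .$$
The first sum runs over the $k(k-1)$ pairs of slots of equal type, and the second over all contractions $\mathsf c$. The orthogonal complement of the joint kernel of the contractions is spanned by equivariant images of the space for $k-1$. The Casimir operator is therefore at most $2(k-1)h+2(k-1)(k-2)$ on that complement, which gives $\sum\mathsf c^\dagger\mathsf c\ge h-2k^2$ there.

Applied to a unit vector of $K\otimes\mathcal Z_j$, the map $\mathsf C$ gives $\sqrt{j+1}$ times the symmetrization of a unit tensor. The only nonzero contractions of this tensor are the $j+1$ that involve the new $y$-slot, and each has norm $h^{-1/2}$. Taking $k=j+1$ proves Eq. (S7).

Let $\tilde{\mathsf C}$ be the isometry in the polar decomposition of $\Pi\mathsf C$ on $K\otimes\mathcal Z_j$. It is within $O(t/h)$ of $\mathsf C$, and its range is the orthogonal complement of $\mathcal Z_{j+1}$ in $\mathbb C^h\otimes\mathcal N_{j+1}$. Hence
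$$T(\Omega\otimes\phi)=\phi,\qquad T(\xi\otimes\phi)=\tilde{\mathsf C}(\xi\otimes\phi)$$
defines an isometry on $H\otimes\mathcal Z_{\le t}$ whose range contains $\mathbb C^h\otimes\mathcal N_{\le t}$.

The *rooted simulation* starts the bosons in the vacuum and answers each query with $TM_\pi T^\dagger$. Each query adds at most one particle, so the simulation preserves the norm.

**Lemma S5** (Rooted simulation).

(i) The acceptance probability of the rooted simulation is a polynomial $P$ in the numbers $\langle\Omega|\pi(w)|\Omega\rangle$, where $w$ ranges over words in the generators. Each monomial has total word length at most $2t$. The coefficients do not depend on $H$, $\pi$ or $\Omega$.

(ii) Let $\pi$ have dimension $\nu$, and let $h=\nu l$ with $l\ge(Ct)^2$. The acceptance probability of the algorithm querying $W(\pi\otimes I_l)W^\dagger$, averaged over Haar-random $W$, is within $O(t^2l^{-1/8})$ of $P(\operatorname{tr}\circ\pi)$.

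*Proof.* (i) Each block of $T$ is a linear combination of permutations of the $K$ factors tensored with operators on the $\mathbb C^h$ factors. The coefficients do not depend on $K$, because sums, products and functional calculus can be performed in the group algebra of the symmetric group.

Expand the acceptance probability in these terms. Each label is created in the state $\Omega$ and moves forward in time. It ends either in a projection onto $\Omega$ or by joining a label of the bra. The result is a combination of products of terms $\langle\Omega|\pi(\gamma_1)Q\cdots Q\pi(\gamma_k)|\Omega\rangle$, with $Q=1-|\Omega\rangle\langle\Omega|$, in which each query occurs twice. Expanding $Q$ proves (i).

(ii) Let $H$ be the space of $\nu\times\nu$ matrices with inner product $\operatorname{tr}(a^\dagger b)$. Take $\Omega=I$ and let $\pi$ act by left multiplication. Fix an orthonormal basis $\xi_i$ of $K$ consisting of traceless unitaries. Matrices act on $\mathbb C^h$ as $\xi\otimes I_l$.

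Map our bosons into those of Lemma S4 by the linear map $\iota$ that preserves the vacuum and substitutes
$$a^\dagger_{xy}(\xi)\mapsto h^{-1/2}\sum_{u,u'}(\xi\otimes I_l)_{uu'}\,l^\dagger_{uy}r^\dagger_{u'x}.$$
Each particle becomes a pair whose $\mathbb C^l$ factors are maximally entangled. On $j$ particles, $\iota^\dagger\iota$ is a sum over permutations $\sigma$ of the $r$-particles. The identity contributes $1$, and $\sigma$ contributes an operator of norm at most $l^{\mathrm{cycles}(\sigma)-j}$. Therefore
$$\|\iota^\dagger\iota-1\|\le\prod_{i<j}(1+i/l)-1\le j^2/l .$$

Direct substitution, with annihilation operators acting as derivatives, gives the exact identities
$$\iota\,\mathsf C(\xi)=E_L\,\xi E_R\,\iota,\qquad E_L^\dagger\iota=\sum_i\xi_iE_R\,\iota\,\mathsf C(\xi_i)^\dagger .$$
In particular, $E_L^\dagger\iota\phi=0$ for $\phi\in\mathcal Z_j$. Together with Eq. (S6), these identities give, for such $\phi$,
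$$\hat W^\dagger\iota\phi=E_R\iota\phi,\qquad\hat WE_R\iota\phi\approx\iota\phi,$$
$$\hat W^\dagger\iota\,\mathsf C(\xi_i)\phi\approx\xi_iE_R\iota\phi,\qquad\hat W\xi_iE_R\iota\phi\approx\iota\,\mathsf C(\xi_i)\phi,$$
with errors $O(t/h)\|\phi\|$.

Define $\Theta(a\otimes\phi)=aE_R\iota\phi$. Summing over the $\nu^2$ basis elements by Cauchy–Schwarz gives $\hat W^\dagger\iota T\approx\Theta$ and $\hat W\Theta\approx\iota T$, with error $O(\nu t/h)=O(t/l)$. Since $M_\pi\Theta=\Theta M_\pi$ exactly,
$$\hat WM_\pi\hat W^\dagger\,\iota=\iota\,TM_\pi T^\dagger+O(t/l)\quad\text{on }\mathbb C^h\otimes\mathcal N_{\le t}.$$
The algorithm's own operations commute with $\iota$. Summing over the $t$ queries and applying Lemma S4 proves (ii). ∎

### D. Proof of Theorem 2

We first compare the two infinite groups and then construct finite representations.

**Lemma S6** (The key is hidden). For a uniformly random key, $\mathbb E_s|P(\tau_s)-P(\tau_0)|\le6t^2\,2^{-D/2}$.

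*Proof.* Run the rooted simulation with the left regular representations and $\Omega=\delta_1$. Call $\gamma\in\Gamma$ *good* if its reduced word in $\Gamma_a$ has leftmost letter $g_{a,s_a}$ for fewer than $D/2$ values of $a$. A fixed $\gamma$ fails to be good with probability at most $2^D16^{-D/2}=2^{-D}$ over $s$.

Multiplication by $z_s$ replaces the number $k$ of such values by $D-k$. Hence each coset $\{\gamma,z_s\gamma\}$ contains at most one good element. The identity is good, so we may include all good elements among the coset representatives.

Call a word (S3) *admissible* if $\gamma_0,\dots,\gamma_{k-1}$ are good. By the normal form theorem, admissible words are distinct in both groups. They span a common subspace $H'\ni\Omega$ of $\ell^2(\mathsf G_0)$ and $\ell^2(\mathsf G_s)$. By the form of $T$ in the proof of Lemma S5(i), the two versions of $T$ agree on labels in $H'$.

Let $Q_s$ project onto the words whose leftmost syllable $\gamma_k$ is good. Multiplying an admissible word of this kind by a generator or its inverse gives an admissible word. Thus the truncated queries $TM_\pi Q_sT^\dagger$ produce the same subnormalized states in both simulations.

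Let $\psi_j$ be the state before query $j$ in the untruncated simulation of $\mathsf G_0$, and put $e_s=\sum_j\|(1-Q_s)T^\dagger\psi_j\|$. The $\psi_j$ do not depend on $s$, so $\mathbb E_se_s\le t2^{-D/2}$. By telescoping, the truncated run stays within $e_s$ of the run for $\mathsf G_0$. The components it discards therefore have norms summing to at most $(t+1)e_s$, which bounds its distance from the run for $\mathsf G_s$. Hence $|P(\tau_s)-P(\tau_0)|\le2(t+2)e_s$. ∎

We now define random permutation representations on $\mathcal X=([N]\times\{0,1\})^D$. Draw independent uniform permutations $\sigma_{ab}$ of $[N]$, and let $g_{ab}$ exchange $(i,0)$ and $(\sigma_{ab}(i),1)$ in coordinate $a$.

- For $\pi_0$, let $v$ be a uniform permutation of $\mathcal X'=\mathcal X$.
- For $\pi_s$, let $v$ be a uniform permutation of the set $\mathcal X'$ of points whose first bit is $0$. Extend it to the complement by $v=z_svz_s$.

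Then $\pi_s$ is a representation of $\mathsf G_s$. Below, $*$ stands for $0$ or a key.

**Lemma S7** (Finite representations). Let $P$ be a polynomial in traces of words, with total word length at most $L$ in each monomial. Suppose that $P(\operatorname{tr}\circ\pi)\in[0,1]$ for every finite-dimensional unitary representation $\pi$. Then
$$|\mathbb E\,P(\operatorname{tr}\circ\pi_*)-P(\tau_*)|\le\mathrm{poly}(D,L)/N .$$

*Proof.* We use the counting method of Ref. [16] and the interpolation argument of Ref. [7].

First, the expectation tends to $P(\tau_*)$ as $N\to\infty$. A trivial word has normalized trace $1$. For a nontrivial word in normal form, follow a random point while revealing the permutations as needed. With probability $1-o(1)$, every newly revealed value has entries not seen before. On this event, the values of the $\sigma_{ab}$ revealed between two $v$-steps form a tree in each coordinate. A $v$-step can then reuse a revealed value only within a subword $v^e\gamma v^{-e}$, where $\gamma=1$ or, for $\pi_s$, $\gamma=z_s$. Normal forms contain no such subword, so the point does not return.

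Next, a monomial is a normalized count of tuples of closed trajectories. These have at most $L'=(2D+1)L$ elementary steps in total. Group them by their bits and by the equalities among their entries. The size of each group is a product of falling factorials in $N$. Each member is realized with probability $0$ or
$$\frac1{(|\mathcal X'|)_e}\prod_{a,b}\frac1{(N)_{e_{ab}}},$$
where the lengths $e,e_{ab}\le L'$ of the falling factorials depend only on the group.

Put $u=1/N$ and $q(u)=\prod_{i<L'}(1-iu)^{16D}(1-i/|\mathcal X'|)$. For $N\ge L'$, the product $f(u)=q(u)\,\mathbb EP$ is a Laurent polynomial in $u$, with exponents bounded by some $m=\mathrm{poly}(D,L)\ge L'$. It has a limit at $0$, so it is a polynomial, with $f(0)=P(\tau_*)$.

Set $N_0=4m^2$. We have $|f|\le1$ at the points $1/N$ with $N\ge N_0$, whose gaps are at most $N_0^{-2}$. Markov's derivative inequality on $[0,1/N_0]$ gives $\|f\|_\infty\le1+2m^2\|f\|_\infty/N_0$. Thus $\|f\|_\infty\le2$ and $\|f'\|_\infty\le4m^2N_0$ there. Since $0\le1-q(u)\le\mathrm{poly}(D,L)u$, the claim follows. For $N<N_0$ it is trivial. ∎

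*Proof of Theorem 2.* Choose a power of two $D=\Theta(\kappa)$ satisfying
$$16D+1\le r,\qquad\epsilon\le c(D\log D)^{-2},\qquad n\ge CD^2\log D .$$
Suppose that an algorithm solves Task 1 with $t\le2^{D/5}$ queries. Take $N=2^{\Theta(D\log D)}$ to be a sufficiently large power of two.

*The instances.*—Round the relative block dimensions to multiples of $D^{-8}$, which changes $\Phi$ by $O(D^{-7})$ on $\|x\|\le2$. The block label and the spaces of Blocks 1 and 2 occupy $O(D)$ qubits. The remaining qubits form $\mathbb C^h$, where $h=(2N)^Dl$ and $l\ge2^{8D}$. On this register, use the representation $W(\pi_*\otimes I_l)W^\dagger$ with Haar-random $W$. Neither $W$ nor $l$ affects $\Phi$.

A dilation first prepares a superposition of Kraus indices, controlled on the label. It then applies the unitary selected by the index. Thus $U$, $U^\dagger$ and their controlled versions each cost one query to the representation.

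*The gap.*—Choose an even polynomial $p$ of degree $\mathrm{poly}(D)$ within $D^{-5}$ of the absolute value on $[-2\sqrt{16D+1},2\sqrt{16D+1}]$. For $\|x\|\le2$, apply Lemma S7 to
$$\big(\operatorname{tr}p(|\pi(X_x)|)-\tau_*p(|X_x|)\big)^2,$$
divided by $\mathrm{poly}(D)$. The deviation exceeds $D^{-5}$ with probability at most $\mathrm{poly}(D)/N$.

The function $f_3$ is $O(\sqrt D)$-Lipschitz, and the ball $\|x\|\le2$ has a $D^{-6}$-net of size $D^{O(D)}$. By a union bound, with probability at least $0.99$ we have $|\Phi-\Phi_*|\le D^{-4}$ throughout this ball.

Since $Z=\Theta(\sqrt D)$ and $\Phi_0(\hat x_s)\ge2$, Proposition S3 and Eq. (S1) separate the OAGF values for $\pi_0$ and $\pi_s$ by $\Omega(\lambda/D^2)$ on these events. The separating threshold does not depend on $s$, and the gap exceeds $2\epsilon$ when $c$ is small. Comparing the estimate with this threshold gives a test that accepts with probability at most $0.35$ for $\pi_0$ and at least $0.66$ for every $\pi_s$.

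*The contradiction.*—Let $P$ be the polynomial of Lemma S5 for this test. By Lemmas S5 and S7, the acceptance probability for $\pi_*$ differs from $P(\tau_*)$ by
$$O(t^2l^{-1/8})+\mathrm{poly}(D,t)/N=o(1).$$
Lemma S6 gives $\mathbb E_s|P(\tau_s)-P(\tau_0)|\le6\cdot2^{-D/10}$. For large $D$ this contradicts the gap of $0.31$ in acceptance probability. Hence $t>2^{D/5}=2^{\Omega(\kappa)}$. ∎
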